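# Deterministic Algorithms for Multi-Point Bandit Convex Optimization with a Hidden Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic player who evaluates each smooth convex loss at $d+1$ points of $\mathbb R^d$ can match the full-information regret, even if each loss is chosen after the points are seen. We ask how many points are needed when all gradients lie in an unknown subspace of dimension $r$, and we determine the answer to within one query. With $r$ queries per round, regret is linear. With $r+2$ queries it is $O(r^2\sqrt T+r^8d)$, so the ambient dimension enters only through a term that does not grow with $T$. For exp-concave losses the dependence on $T$ is logarithmic. These bounds hold even though identifying the gradients takes $2r+1$ queries. For $3r\le k\le d/2$ queries, we show that the minimax regret of deterministic players on the unit ball is $\Theta(\min\{T,\sqrt T+rd/k\})$, with absolute constants.

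## 1 Introduction

Multi-point bandit optimization, introduced by Agarwal, Dekel and Xiao (2010), is a game of $T$ rounds on a convex set $\mathcal K\subseteq\mathbb R^d$. In round $t$ the player names $k$ points $z_{t,1},\dots,z_{t,k}\in\mathcal K$, all at once, and learns the values of a convex loss $\ell_t$ at those points. The player's regret is

$$R_T=\sum_{t=1}^T\frac1k\sum_{i=1}^k\ell_t(z_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$

If the adversary commits to $\ell_t$ before seeing the points, two random queries give regret $O(\sqrt{dT})$, which is optimal (Duchi et al., 2015; Shamir, 2017). A *completely adaptive* adversary sees the points first. Against this adversary, Agarwal et al. recover the full-information rates for smooth losses with $d+1$ deterministic queries. With fewer queries some direction goes unmeasured, and the adversary can put the gradient there.

That attack uses gradients in many different directions. Suppose instead that the losses depend on only $r$ unknown linear features of $x$. A player who knew the features would need $r+1$ queries. How many are needed without knowing them?

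It is not clear that any number independent of $d$ suffices. No single round reveals a whole gradient. An exploration phase does not help, since the adversary can answer it with constant losses. Against a deterministic player, the adversary can even postpone choosing the features until the game is over.

We show that not knowing the features costs at most one query per round. For unit radius and unit Lipschitz constant, our results are as follows.

| Queries | Can the gradients be identified? ($d\ge2r$) | Regret |
|---|---|---|
| $k\le r$ | no | $\Omega(T/\sqrt r)$ |
| $r+2\le k\le 2r$ | no | $O(r^2\sqrt T+r^8d)$ |
| $k\ge 2r+1$ | in all but $10rd/(k-2r)$ rounds | $\sqrt T+O(rd/(k-2r))$ |

We also prove logarithmic bounds for exp-concave losses, and show that an additive term of order $rd/k$ is unavoidable.

The middle row is the main result. In that range, two very different gradient sequences can produce the same feedback forever, so no gradient estimator is accurate. Our player instead keeps at most $r+1$ candidate subspaces and runs gradient descent once for each. We prove that one candidate decodes almost all gradients correctly, even if it is not the true subspace, and that the list needs to change only $O(r^3)$ times. The queries point toward the candidates' iterates, so the same feedback also tells the player which candidate to follow.

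Low-rank losses have been studied with full information by Hazan et al. (2016). Lattimore (2021) proves regret $\tilde O(d\sqrt T)$ for rank one with a single query, against an adversary who does not see the current move. Fornasier et al. (2012) and Tyagi and Cevher (2014) learn the features of one fixed function from random finite differences.

The closest earlier work concerns matrix completion. Pimentel-Alarcón et al. (2016) characterize when $r+1$ entries per column determine a *generic* matrix of rank $r$. Krishnamurthy and Singh (2013) process columns sequentially, but assume incoherence and read some columns in full. Our columns are chosen in response to the measurements, and none is read in full. Our list decoder is related in spirit to the use of generic subspace intersections by Brakensiek et al. (2023). To our knowledge, no sublinear regret bound was known for a hidden subspace against a completely adaptive adversary with $k\le d$.

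Our results concern the number of queries. The algorithms search an exponentially large net and are not computationally efficient.

**Notation and Assumptions:** We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm. The unit ball is $\mathcal B$, and $\Pi$ denotes Euclidean projection. After rescaling, we assume $\rho\mathcal B\subseteq\mathcal K\subseteq\mathcal B$ for some $\rho>0$. Each $\ell_t$ is convex and $L$-smooth, with $\|\nabla\ell_t\|\le1$ on $\mathcal K$. The losses have *rank* $r$: there is an $r$-dimensional subspace $V$ such that

$$\nabla\ell_t(x)\in V\qquad\text{for all } t\le T \text{ and } x\in\mathcal K.\tag{1}$$

The player knows $r$, $L$ and $T\ge2$, but not $V$. We assume $k\le d$, since otherwise $d+1$ queries are available. Surplus queries can be spent by repeating a point. All players are deterministic, and all upper bounds hold for every loss sequence satisfying these assumptions. Throughout, $Q=100d^2T$.

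## 2 Recovering the gradients using $2r+1$ queries per round

We first convert function values to linear measurements, using finite differences as in Agarwal et al. (2010). Let $s=k-1$.

**Lemma 1** *Given $x_t\in\mathcal K$, $U_t\in\mathbb R^{s\times d}$ and $\varepsilon>0$, the player can choose $k$ queries whose average loss is at most $\ell_t(x_t)+1/T$, and whose values yield a vector $y_t$ with*

$$\|y_t-U_tg_t\|\le\varepsilon,\qquad\text{where } g_t=\nabla\ell_t(x_t).$$

**Proof:** Let $u_1,\dots,u_s$ be the rows of $U_t$. Query $z=(1-\xi)x_t$ and the points $z+\delta u_i$, where $\delta>0$ and $\delta\|U_t\|\le\xi\rho$. These points lie in $\mathcal K$, within $2\xi$ of $x_t$. By the mean value theorem, $y_{t,i}=(\ell_t(z+\delta u_i)-\ell_t(z))/\delta$ is within $2\xi L\|u_i\|$ of $\langle u_i,g_t\rangle$. Take $\xi$ small enough. ∎

By convexity, it then suffices to bound the right side of

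$$R_T\le1+\max_{x\in\mathcal K}\sum_{t=1}^T\langle g_t,x_t-x\rangle.\tag{2}$$

Let $\mathcal N$ be an $\varepsilon$-net, in operator norm, of the $d\times r$ matrices with orthonormal columns. A volume comparison gives $|\mathcal N|\le(3/\varepsilon)^{rd}$. We call its elements *hypotheses*. For the analysis, fix $A^*\in\mathcal N$ within $\varepsilon$ of an orthonormal basis of $V$. There are then vectors

$$g_t^*\in\operatorname{range}(A^*)\cap\mathcal B\qquad\text{with}\qquad\|g_t^*-g_t\|\le\varepsilon.\tag{3}$$

In this section $q=k-2r\ge1$ and $\varepsilon=Q^{-8}$. We say that $U$ *confuses* the ordered pair $(A,B)$ if $\|Ux\|<Q^{-5}$ for some unit vector $x\in\operatorname{range}(A)+\operatorname{range}(B)$. Algorithm 1 raises the weight of each hypothesis under which its answer may be wrong, in the manner of Clarkson's (1995) iterative reweighting.

> **Algorithm 1** Gradient descent with recovered gradients
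>
> Set $x_1=0$, and $w_A=1$ for all $A\in\mathcal N$. For $t=1,\dots,T$:
>
> 1. Let $W=\sum_Aw_A$. Choose $U_t$ with $\|U_t\|\le Q$ such that the sum of $w_Aw_B$ over confused pairs is at most $Q^{-4q}W^2$. Obtain $y_t$.
> 2. Call $A$ *consistent* if some $h_A\in\operatorname{range}(A)\cap\mathcal B$ has $\|y_t-U_th_A\|\le2Q\varepsilon$.
> 3. For consistent $B$, let $C(B)$ be the set of consistent $A$ for which $(A,B)$ is confused. Choose the consistent $B$ for which $C(B)$ has least weight.
> 4. Multiply the weights in $C(B)$ by $Q^q$.
> 5. Set $\tilde g_t=h_B$ and $x_{t+1}=\Pi_{\mathcal K}(x_t-\tilde g_t/\sqrt T)$.

**Lemma 2** *Algorithm 1 is well defined, and $\|\tilde g_t-g_t\|\le1/T$ in all but at most $10rd/q$ rounds.*

**Proof:** The least singular value of an $s\times2r$ standard Gaussian matrix is below $\theta$ with probability at most $(e\sqrt s\,\theta)^{s-2r+1}$ (Halko et al., 2011, Proposition A.3). So a Gaussian $U$ confuses a given pair with probability at most $Q^{-4q}/2$. By Markov's inequality, the weight condition in step 1 fails with probability at most $1/2$, and the norm condition fails with probability at most $sd/Q^2<1/2$. Hence $U_t$ exists. By (3), $A^*$ is always consistent.

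Let $W'$ be the weight of the consistent hypotheses, and let $b$ be the weight of the chosen set $C(B)$. Minimality gives $bW'\le Q^{-4q}W^2$. Since $b\le W'$, we get $b\le Q^{-2q}W$. Step 4 therefore multiplies $W$ by at most $1+Q^{-q}\le1+1/T$, so $W\le e|\mathcal N|$ throughout. Consequently $A^*$ belongs to $C(B)$ in at most $\log_Q(e|\mathcal N|)/q\le10rd/q$ rounds.

In every other round $(A^*,B)$ is not confused, and $\|U_t(g_t^*-h_B)\|\le4Q\varepsilon$. Thus $\|g_t-\tilde g_t\|\le4Q^{-2}+\varepsilon\le1/T$. ∎

**Theorem 3** *If the losses have rank $r$ and $k\ge2r+1$, then Algorithm 1 guarantees*

$$R_T\le\sqrt T+\frac{40\,rd}{k-2r}+3.$$

**Proof:** Gradient descent gives $\sum_t\langle\tilde g_t,x_t-x\rangle\le\sqrt T$ for all $x\in\mathcal K$ (Zinkevich, 2003). Replacing $\tilde g_t$ by $g_t$ costs at most $2\sum_t\|\tilde g_t-g_t\|\le2+40rd/q$. Now apply (2). ∎

No method that recovers the gradients can use fewer queries.

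**Proposition 4** *Let $k\le2r\le d$. For every player there are two sequences of affine losses, each of rank $r$, that produce identical feedback and whose gradients are at distance $1$ in every round.*

**Proof:** Fix orthogonal $r$-dimensional subspaces $V$ and $V'$. The differences of the queries in round $t$ span at most $2r-1$ dimensions. So they are all orthogonal to some unit vector $g-g'$ with $g\in V$ and $g'\in V'$. The losses $\langle g,x-z_{t,1}\rangle$ and $\langle g',x-z_{t,1}\rangle$ agree at every query. ∎

## 3 List decoding using $r+2$ queries per round

In this section $s=r+1$. We use the net $\mathcal N$ and the hypothesis $A^*$ as before, with the parameters

$$m=rs,\qquad\Lambda=Q^{5m},\qquad a=\Lambda^{-13},\qquad\varepsilon=a^{s+1}.$$

Under hypothesis $A$, an exact measurement lies in the range of $UA$, which is generically a hyperplane of $\mathbb R^s$. Define its normal $n_A(U)$ by

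$$\langle n_A(U),y\rangle=\det[\,UA\mid y\,].$$

This is a polynomial of degree $r$ in $U$. Its length is the product of the singular values of $UA$, and

$$\langle n_A(U),Uh\rangle=0\qquad\text{for all }U\text{ and all }h\in\operatorname{range}(A).\tag{4}$$

Here is the idea of the algorithm. Suppose that the normals of several hypotheses form a minimal linearly dependent set for generic $U$. Differentiating the dependence in $U$ shows that these hypotheses decode any measurement they share to the same gradient. So it suffices to keep a few hypotheses whose normals span all the others. To make this robust to measurement error, we quantify independence by volumes.

For a polynomial map $p$ from $\mathbb R^{s\times d}$ to a Euclidean space, write $\|p\|_\infty=\max_{\|U\|\le1}\|p(U)\|$. The next lemma is derived from classical inequalities in Appendix A.

**Lemma 5** *Let $p$ have degree at most $m$.*

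*(i) If $\|U\|\le3/4$ and $\|H\|=1$, then the directional derivative satisfies $\|\partial_Hp(U)\|\le4m^2\|p\|_\infty$.*

*(ii) If $\|\bar U\|\le1/2$ and $U$ is uniform in the ball of radius $1/Q$ about $\bar U$, then $\|p(U)\|<\|p\|_\infty/\Lambda$ with probability at most $Q^{-3}$.*

For a tuple $J=(B_1,\dots,B_l)$ of hypotheses, put

$$\omega_J=n_{B_1}\wedge\dots\wedge n_{B_l},\qquad v(J)=\|\omega_J\|_\infty\le1.$$

Thus $\|\omega_J(U)\|$ is the volume spanned by the normals. We say that $U$ is *typical* for $J$ if $\|\omega_J(U)\|\ge v(J)/\Lambda$. For a single hypothesis $A$, taking $U$ to be $A^\top/\sqrt r$ with a zero row appended gives $v(A)\ge r^{-r/2}\ge1/\Lambda$. Hence

$$\|n_A(U)\|\ge\Lambda^{-2}\qquad\text{whenever $U$ is typical for $A$.}\tag{5}$$

We need one fact from exterior algebra. Let $\Omega=n_0\wedge\dots\wedge n_j$, and let $\Omega_l$ be $(-1)^l$ times the same product with $n_l$ omitted. The contraction of $\Omega$ with a vector $y$ satisfies

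$$\iota_y\Omega=\sum_{l=0}^j\langle n_l,y\rangle\,\Omega_l,\qquad\|\iota_y\Omega\|\le\|y\|\,\|\Omega\|.\tag{6}$$

The player keeps a shrinking set $S\subseteq\mathcal N$ and works in epochs. At the start of an epoch, let $v_l$ be the largest value of $v(J)$ over $l$-tuples from $S$. In particular $v_0=1$ and $v_{s+1}=0$. Let $j$ be the least index with $v_{j+1}\le a^{j+1}v_j$. Since $v_1>a$, we have $1\le j\le s$ and

$$v_{j+1}\le a^{j+1}v_j,\qquad v_j>a^jv_{j-1},\qquad v_j>a^{j(j+1)/2}.\tag{7}$$

The *list* is a tuple $I=(A_1,\dots,A_j)$ from $S$ with $v(I)=v_j$. The list and the numbers $v_l$ stay fixed during the epoch, even if members of $I$ are removed from $S$. We use three further terms.

- The *label* $i(A)$ of a hypothesis $A$ is the least index $i$ maximizing $v(I[i\leftarrow A])$. Here $I[i\leftarrow A]$ is the list with $A_i$ replaced by $A$.
- A hypothesis $A$ is *exceptional* for $U$ unless $U$ is typical for both $A$ and $I[i(A)\leftarrow A]$.
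- A $j$-tuple $J$ from the current set $S$ is *heavy* if $v(J)\ge v_j/\Lambda$.

The following lemma lets the player aim the measurements almost anywhere.

**Lemma 6** *Let $\|\bar U\|\le1/2$, and let $w$ be positive weights on $\mathcal N$. There is a matrix $U$ with $\|U-\bar U\|\le1/Q$ such that:*

*(i) $U$ is typical for $I$ and for each $A_i$;*

*(ii) $U$ is typical for all but at most a $1/Q$ fraction of the heavy tuples;*

*(iii) the hypotheses exceptional for $U$ carry at most a $Q^{-2}$ fraction of the total weight.*

**Proof:** Draw $U$ as in Lemma 5(ii). By the union bound and Markov's inequality, the three conditions fail with probabilities at most $(s+1)Q^{-3}$, $Q^{-2}$ and $2/Q$. These sum to less than $1$. ∎

> **Algorithm 2** Gradient descent with list decoding
>
> Set $S=\mathcal N$, $w_A=1$ for all $A$, and $\eta=r^2/\sqrt T$.
>
> At the start of each epoch, choose $j$ and $I$ as above. Start $j$ experts at the points $x_{t,i}=0$, with probabilities $p_{t,i}=1/j$. In each round $t$ of the epoch:
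>
> 1. Set $x_t=\sum_ip_{t,i}x_{t,i}$. Let $\bar U_t$ have rows $(x_t-x_{t,i})/(4\sqrt s)$ for $i\le j$, and zero rows otherwise.
> 2. Choose $U_t$ near $\bar U_t$ by Lemma 6, and obtain $y_t$ by Lemma 1.
> 3. For $i\le j$, set $h_{t,i}=A_i(U_tA_i)^+y_t$, where $+$ denotes the pseudoinverse. Set $\tilde g_{t,i}=\Pi_{\mathcal B}(h_{t,i})$ and $b_{t,i}=\Pi_{[-2,2]}(4\sqrt s\,y_{t,i})$.
> 4. Update $x_{t+1,i}=\Pi_{\mathcal K}(x_{t,i}-\eta\tilde g_{t,i})$ and $p_{t+1,i}\propto p_{t,i}\exp(\eta b_{t,i})$.
> 5. Multiply $w_A$ by $Q$ for each $A$ that is exceptional for $U_t$.
> 6. Remove from $S$ each $A$ with $|\langle n_A(U_t),y_t\rangle|>2\varepsilon$. End the epoch if no heavy tuple remains.

Note that $\|\bar U_t\|\le1/2$, $\|U_t\|\le3/4$ and $\|y_t\|\le1$. By (3), $\|y_t-U_tg_t^*\|\le2\varepsilon$. Together with (4), this shows that $A^*$ is never removed from $S$. The choice of $\bar U_t$ gives

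$$|b_{t,i}-\langle g_t,x_t-x_{t,i}\rangle|\le4\sqrt s\,(1/Q+\varepsilon)\le1/T.\tag{8}$$

The player can therefore compare the experts on the true gradient without knowing that gradient.

Let $\lambda=\Lambda^3a^{j+1}$. Call round $t$ *quiet* if $|\langle n_{A_i}(U_t),y_t\rangle|\le\lambda$ for all $i\le j$, and *loud* otherwise. We first show that in quiet rounds one fixed expert receives the right gradient.

**Lemma 7** *Suppose that round $t$ is quiet and that $A^*$ is not exceptional for $U_t$. Then $\|\tilde g_{t,i}-g_t\|\le1/T$ for $i=i(A^*)$.*

**Proof:** We drop the index $t$, and evaluate polynomials at $U=U_t$ except inside $\|\cdot\|_\infty$. Put $A_0=A^*$, $h_0=g^*$ and $n_l=n_{A_l}$, and define $\Omega$ and $\Omega_l$ as in (6). All of $A_0,\dots,A_j$ were in $S$ at the start of the epoch, so

$$\|\Omega\|_\infty\le a^{j+1}v_j\le\lambda v_j,\qquad\|\Omega_l\|_\infty\le v_j.\tag{9}$$

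These polynomials have degree at most $m$. (When $j=s$, $\Omega$ is identically zero.) For every $l=0,\dots,j$,

$$|\langle n_l,y\rangle|\le\lambda,\qquad\|y-Uh_l\|\le\Lambda^2\lambda.\tag{10}$$

For $l=0$ this holds because $2\varepsilon\le\lambda$. For $l\ge1$ it follows from quietness, the identity $\|y-Uh_l\|=|\langle n_l,y\rangle|/\|n_l\|$, and (5).

Take unit vectors $u\in\mathbb R^s$ and $x\in\mathbb R^d$, and let $H=ux^\top$. Differentiating (4) in the direction $H$, with $h=h_l$ held fixed, gives

$$\langle\partial_Hn_l,Uh_l\rangle=-\langle n_l,u\rangle\langle x,h_l\rangle.$$

Now differentiate the identity in (6), with $y$ held fixed, and substitute. This yields

$$\sum_l\langle n_l,u\rangle\langle x,h_l\rangle\Omega_l=\sum_l\langle\partial_Hn_l,\,y-Uh_l\rangle\Omega_l+\sum_l\langle n_l,y\rangle\,\partial_H\Omega_l-\iota_y\partial_H\Omega.$$

By Lemma 5(i), (9) and (10), the right side has norm at most $12(s+1)m^2\Lambda^2\lambda v_j$. Also, $\sum_l\langle n_l,u\rangle\Omega_l=\iota_u\Omega$ has norm at most $\lambda v_j$. Subtracting $\langle x,h_0\rangle$ times this sum, and using $\|h_0\|\le1$, we obtain

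$$\Big\|\sum_{l=1}^j\langle n_l,u\rangle\langle x,h_l-h_0\rangle\,\Omega_l\Big\|\le\Lambda^3\lambda v_j.\tag{11}$$

Choose $u$ in the span of $n_1,\dots,n_j$, orthogonal to all of them except $n_i$. Then only the term $l=i$ remains in (11). By typicality for $I$ and (7),

$$|\langle n_i,u\rangle|=\frac{\|\omega_I\|}{\|\omega_{I\setminus A_i}\|}\ge\frac{v_j}{\Lambda v_{j-1}}\ge\frac{a^j}{\Lambda}.$$

It remains to bound $\|\Omega_i\|$ from below. Apply (6) with the vector $n_0/\|n_0\|$, and use $\Omega_0=\omega_I$, (5) and the definition of the label:

$$\Lambda^{-3}v_j\le\|n_0\|\,\|\Omega_0\|\le\|\Omega\|+\sum_{l\ge1}\|\Omega_l\|\le av_j+s\|\Omega_i\|_\infty.$$

Hence $\|\Omega_i\|_\infty\ge\Lambda^{-4}v_j$. Since $A^*$ is not exceptional, $\|\Omega_i\|\ge\Lambda^{-5}v_j$.

Inserting both lower bounds in (11) and maximizing over $x$ gives

$$\|h_i-h_0\|\le\Lambda^9\lambda a^{-j}=\Lambda^{12}a=1/\Lambda.$$

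Thus $\|h_i-g\|\le1/\Lambda+\varepsilon\le1/T$. Projecting $h_i$ onto $\mathcal B$ does not increase this distance. ∎

We next show that Lemma 7 applies in all but a bounded number of rounds.

**Lemma 8** *There are $O(r^3)$ epochs and $O(r^8d)$ loud rounds. The hypothesis $A^*$ is exceptional in $O(r^4d)$ rounds. The implied constants are absolute.*

**Proof:** Our parameters give

$$\log_Q|\mathcal N|\le rd\,\big(1+65m(s+1)\big)=O(r^4d).$$

When an epoch with index $j$ ends, the largest $v(J)$ over $j$-tuples from $S$ has fallen by a factor of at least $\Lambda$. This quantity never increases. By (7), it lies between $\Lambda^{-13j(j+1)/2}$ and $1$ whenever an epoch with index $j$ starts. So there are $O(j^2)$ such epochs, and $O(r^3)$ epochs in all.

Consider a loud round, with $|\langle n_{A_i},y_t\rangle|>\lambda$. Let $J$ be any $j$-tuple whose members remain in $S$ after that round. Applying (6) to $n_{A_i}\wedge\omega_J$ gives

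$$\lambda\|\omega_J(U_t)\|\le v_{j+1}+2j\varepsilon v_j\le(1+2s)a^{j+1}v_j.$$

Hence $\|\omega_J(U_t)\|<\Lambda^{-2}v_j$. If $J$ is heavy, this means that $U_t$ is not typical for $J$. By Lemma 6(ii), each loud round therefore divides the number of heavy tuples by at least $Q$. That number starts at no more than $|\mathcal N|^s$ and never increases within the epoch. So an epoch has at most $1+s\log_Q|\mathcal N|=O(r^5d)$ loud rounds.

Finally, by Lemma 6(iii), step 5 multiplies the total weight by at most $1+1/Q$. The total stays below $e|\mathcal N|$, so $A^*$ is exceptional at most $\log_Q(e|\mathcal N|)$ times. ∎

We can now prove the main result.

**Theorem 9** *If the losses have rank $r$, then Algorithm 2, which uses $r+2$ queries per round, guarantees*

$$R_T\le C\big(r^2\sqrt T+r^8d\big)$$

*against a completely adaptive adversary, where $C$ is an absolute constant.*

**Proof:** Fix $x\in\mathcal K$ and an epoch of length $\tau$, and let $i=i(A^*)$ in that epoch. Let $M$ count the rounds of the epoch that are loud or in which $A^*$ is exceptional. With sums taken over the epoch,

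$$\sum_t\langle g_t,x_t-x\rangle=\sum_t\langle g_t,x_t-x_{t,i}\rangle+\sum_t\langle\tilde g_{t,i},x_{t,i}-x\rangle+\sum_t\langle g_t-\tilde g_{t,i},x_{t,i}-x\rangle.$$

Exponential weights with gains in $[-2,2]$ satisfies

$$\sum_tb_{t,i}\le\sum_t\langle p_t,b_t\rangle+\frac{\log s}{\eta}+2\eta\tau$$

(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Since $x_t$ is the $p_t$-average of the experts, (8) gives $\langle p_t,b_t\rangle\le1/T$. Using (8) once more, the first sum is at most $(\log s)/\eta+2\eta\tau+2\tau/T$.

The second sum is at most $1/(2\eta)+\eta\tau/2$, by the gradient descent bound. The third is at most $4M+2\tau/T$, by Lemma 7. Summing over epochs, and using (2) and Lemma 8,

$$R_T=O\Big(\frac{r^3\log s}{\eta}+\eta T+r^8d\Big).$$

The choice $\eta=r^2/\sqrt T$ gives the claim. ∎

Lemmas 7 and 8 do not depend on how the experts and their probabilities are updated. We can therefore replace step 4 to exploit curvature. Recall that $\ell$ is $\alpha$-exp-concave if $e^{-\alpha\ell}$ is concave. We use quadratic surrogates centered at the combined iterate, an idea from van Erven and Koolen (2016).

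**Theorem 10** *Suppose that the losses have rank $r$ and are $\alpha$-exp-concave, with $\alpha$ known. With $r+2$ queries per round, a deterministic player can guarantee*

$$R_T=O\big((1+1/\alpha)\,r^4\log T+r^8d\big).$$

*With $k\ge2r+1$ queries, the bound improves to $O\big((1+1/\alpha)\,r\log T+rd/(k-2r)\big)$.*

**Proof:** Let $\beta=\frac12\min\{\frac18,\alpha\}$ and $\varphi(z)=z+\beta z^2/2$. On $[-2,2]$, the function $\varphi$ is $2$-Lipschitz and $(\beta/2)$-exp-concave. Put $f_t(x)=\varphi(\langle g_t,x-x_t\rangle)$. Lemma 3 of Hazan et al. (2007) gives $\ell_t(x_t)-\ell_t(x)\le-f_t(x)$.

In step 4, let expert $i$ run the online Newton step on the loss $x\mapsto\varphi(\langle\tilde g_{t,i},x-x_t\rangle)$, and set

$$p_{t+1,i}\propto p_{t,i}\exp\big(-\tfrac\beta2\varphi(-b_{t,i})\big).$$

Exp-concavity gives $\sum_ip_{t,i}\exp(-\frac\beta2f_t(x_{t,i}))\le\exp(-\frac\beta2f_t(x_t))=1$. By (8), $\varphi(-b_{t,i})$ is within $2/T$ of $f_t(x_{t,i})$. Telescoping the weights over an epoch of length $\tau$, we find for every $i$ that

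$$-\sum_tf_t(x_{t,i})\le\frac2\beta\log s+\frac{4\tau}T.$$

Take $i=i(A^*)$, define $M$ as before, and let $\nabla_t$ be the gradients that expert $i$ receives. By the proof of Theorem 2 of Hazan et al. (2007), its regret on its own losses is at most

$$\frac2\beta\Big(1+\log\det\Big(\mathrm{Id}+\frac{\beta^2}4\sum_t\nabla_t\nabla_t^\top\Big)\Big).$$

Split $\nabla_t=\nabla_t'+\nabla_t''$ along $V$ and $V^\perp$. Then $\nabla_t\nabla_t^\top\preceq2\nabla_t'\nabla_t'^\top+2\nabla_t''\nabla_t''^\top$ and $\|\nabla_t''\|\le2\|\tilde g_{t,i}-g_t\|$. So the log-determinant is at most $r\log(1+T)+O(\beta^2(M+1))$. Replacing the expert's losses by $f_t$ costs a further $O(M+1)$.

Each epoch thus contributes $O(\beta^{-1}r\log T+M)$, and Lemma 8 gives the first bound. For the second, use one expert and one epoch, with the estimates of Lemma 2. ∎

## 4 Lower bounds for deterministic players

Each lower bound below uses only affine losses. Part (i) extends the one-dimensional example of Agarwal et al. (2010).

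**Theorem 11** *Let $\mathcal K=\mathcal B$, and fix a deterministic player.*

*(i) If $k\le r$, then some loss sequence of rank $r$ forces $R_T\ge T/\sqrt{2r}$.*

*(ii) If $k\le d/2$, then some loss sequence of rank $r$ forces $R_T\ge\frac12\min\{T,\,rd/(4k)\}$.*

**Proof:** Simulate the player with all feedback equal to zero, and record the queries. Any losses that vanish at these queries produce the same play.

(i) Fix an $r$-dimensional subspace $V$. In each round, some unit vector $u_t\in V$ is orthogonal to all differences of the queries. For $x$ uniform on the unit sphere of $V$, symmetry gives

$$\mathbb E|\langle u_t,x-z_{t,1}\rangle|\ge\mathbb E|\langle u_t,x\rangle|\ge1/\sqrt{2r}.$$

So some unit vector $x^*$ has $\sum_t|\langle u_t,x^*-z_{t,1}\rangle|\ge T/\sqrt{2r}$. Take $\ell_t(x)=\pm\langle u_t,x-z_{t,1}\rangle$, with the sign that makes $\ell_t(x^*)\le0$.

(ii) Let $n=\lfloor d/(2k)\rfloor\ge d/(4k)$ and $T'=\min\{T,rn\}$. Divide the first $T'$ rounds into at most $r$ blocks of length at most $n$. Let $P_t$ project onto the orthogonal complement of all queries in the block containing $t$. Then $\operatorname{tr}P_t\ge d/2$, so some unit vector $x^*$ has $\sum_{t\le T'}\langle P_tx^*,x^*\rangle\ge T'/2$.

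Take $\ell_t(x)=-\langle P_tx^*,x\rangle$ for $t\le T'$, and $\ell_t=0$ afterward. These losses vanish at the queries, have at most $r$ distinct nonzero gradients, and force regret at least $T'/2$. ∎

**Corollary 12** *Let $\mathcal K=\mathcal B$ and $r+2\le k\le d/2$. The minimax regret of deterministic players against losses of rank $r$ is*

$$\Theta\Big(\min\Big\{T,\ \sqrt T+\frac{rd}k\Big\}\Big).$$

*The constants are absolute when $k\ge3r$. Otherwise they depend only on $r$, and polynomially.*

**Proof:** The upper bound follows from Theorem 3 when $k\ge3r$, from Theorem 9 otherwise, and from the player who always queries $0$. For the lower bound, combine Theorem 11(ii) with the rank-one losses $\pm\langle e_1,x\rangle$. With independent random signs, these force expected regret at least $\sqrt{T/2}$. ∎

## 5 Discussion

Against a completely adaptive adversary, the number of queries needed is set by the rank of the losses, and the ambient dimension contributes only a one-time cost. Low regret also requires only about half as many queries as gradient estimation: $r+2$ suffice for the former, while the latter takes $2r+1$.

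We have not settled the case $k=r+1$. There the map $U_t$ is generically invertible on each hypothesis, so the hyperplane constraints behind Section 3 disappear. The powers of $r$ in Theorems 9 and 10 have not been optimized. Algorithm 2 also relies on exact low rank and on measurements accurate to $O(r^3\log(dT))$ bits. It remains open whether comparable guarantees hold in polynomial time, or for gradients that are only close to a subspace.

## A Proof of Lemma 5

**Proof:** By taking the inner product of $p$ with a suitable unit vector, we may assume in both parts that $p$ is real valued. We may also assume $p\ne0$.

(i) The polynomial $\theta\mapsto p(U+\theta H)$ is bounded by $\|p\|_\infty$ on $[-1/4,1/4]$. Markov's inequality for polynomials bounds its derivative there by $4m^2\|p\|_\infty$.

(ii) We use the Remez-type inequality of Brudnyi and Ganzburg (1973). If $X\subset\mathbb R^N$ is a convex body, $E\subseteq X$ has positive measure, and $p$ has degree at most $m$, then

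$$\sup_X|p|\le\Big(\frac{4N\operatorname{vol}X}{\operatorname{vol}E}\Big)^m\sup_E|p|.$$

Let $X$ be the ball of radius $1/Q$ about $\bar U$. Consider the segment from $\bar U$ to a maximizer of $|p|$ on the unit ball. It has length at most $3/2$, and it either lies in $X$ or meets $X$ in a piece of length $1/Q$. The inequality in dimension one therefore gives $\|p\|_\infty\le(6Q)^m\sup_X|p|$.

Suppose that $E=\{U\in X:|p(U)|<\|p\|_\infty/\Lambda\}$ had relative volume greater than $Q^{-3}$. The inequality in dimension $sd$ would then give

$$\|p\|_\infty\le(24\,sd\,Q^4)^m\,\|p\|_\infty/\Lambda<\|p\|_\infty,$$

a contradiction. ∎
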